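# Sums of Gaussian Kernels with Local Scales Match Sums of Trees and Kernel Machines on Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a single "sum of kernels" prior does as well as the best tuned "sum of trees" model and the best tuned kernel machine, up to a power of a logarithm, on every design and for every regression function. The prior is that of Bayesian Additive Regression Kernels (BARK), extended so that each Gaussian kernel has its own location and its own sparse vector of scales. The competing models are allowed interactions of any bounded order. The posterior risk of BARK is then within a polylogarithmic factor of the posterior risk of Bayesian Additive Regression Trees with a fixed number of trees. The same is true of the risk of every kernel machine with a smooth loss and a Gaussian, Matérn or other scale mixture kernel. Uniformly in the number of trees, and also for spline, wavelet and Lévy priors, BARK matches the competitor's prior concentration at every function. It matches the Bayes risk whenever the competitor is conditionally Gaussian. No smoothness is assumed. The proof shows that any of these methods can succeed only where a short expansion exists, and then rewrites that expansion in Gaussian kernels. The comparison with trees cannot be reversed, and it fails when all kernels share one scale.

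**Key words:** Bayes; Kernel Regression; Regression Trees; Lévy random field; Oracle Inequality; Posterior Contraction; Sparse Representation.

## 1 Introduction

Suppose that responses $y_1,\dots,y_n$ are observed at covariate vectors $x_1,\dots,x_n\in[0,1]^p$, and that we wish to learn the mean function. Many methods model it as a sum of generating functions,

$$f(x)=\sum_j\beta_j\,g_j(x).\tag{1}$$

In Bayesian Additive Regression Trees (BART; Chipman *et al.*, 2010) the $g_j$ are indicators of boxes. In a support vector machine (SVM) they are translates of one kernel. In Bayesian Additive Regression Kernels (BARK; Ouyang *et al.*, 2008) they are Gaussian kernels, with their number and weights generated by a Lévy random field. The analyst has to choose among these families without knowing which one suits the data.

Ouyang *et al.* (2008) compared the three methods numerically. BARK often had the smallest error, but BART won on two of their six regression problems. All kernels in their model share one vector of scales and sit at the data points. They suggested freeing the locations and giving each kernel its own sparse scales, and the general theory of such expansions was developed by Wolpert *et al.* (2011). This raises a basic question. Once the scales are local, is there any function that trees or kernel machines learn at a polynomially faster rate?

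Existing theory treats one prior and one smoothness class at a time. Contraction rates are known for kernel mixtures (de Jonge and van Zanten, 2010; Naulet and Barat, 2018), for Gaussian processes (van der Vaart and van Zanten, 2009), and for heavy-tailed series (Agapiou and Castillo, 2024). For forests they have been obtained under increasingly rich structure (Linero and Yang, 2018; Ročková and van der Pas, 2020; Jeong and Ročková, 2023; McCartan and Huang, 2026). These are worst-case statements, and they do not rank two methods at a given function. Such rankings are known within families of linear spectral estimators (Dhillon *et al.*, 2013; Kim *et al.*, 2026), and between a kernel machine and its low-rank versions (Bach, 2013). Sparsity oracle inequalities (Dalalyan and Tsybakov, 2012) compare an estimator with short expansions in its own dictionary. To our knowledge, none of these results compares one prior with whole families of methods built from other generating functions.

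In this paper we prove such a comparison, and answer the question in the negative for interactions of bounded order. The competitor may be tuned with knowledge of the truth, while the BARK prior is fixed. One obstacle is that a large forest or a kernel machine uses far more terms in (1) than a sparse model can afford. We show that the number of terms really needed is bounded by the competitor's own risk, or by its own prior concentration. Each remaining term can then be replaced by polylogarithmically many Gaussian kernels.

The argument uses several earlier ideas. Random thinning of a long expansion goes back to Maurey (see Pisier, 1981). Our version rests on an identity for determinantal sampling from Dereziński *et al.* (2020), together with a sequential coupling in the style of Marton (1996). The approximation step is related to exponential sums (Beylkin and Monzón, 2010) and to approximation by Gaussians of varying width (Hangelbroek and Ron, 2010). The passage from prior concentration to risk follows Barron (1998), Ghosal *et al.* (2000) and Zhang (2006).

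Section 2 describes the prior and its competitors, and states the main theorem and the three results behind it. Section 3 treats classification. Section 4 gives examples, including lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2 Bayesian Additive Regression Kernels with Local Scales

We take the noise variance to be known and scale it to one, so that

$$y_i=f_0(x_i)+\xi_i,\qquad \xi_i\overset{iid}{\sim}\mathrm{No}(0,1),\qquad n\ge2 .$$

The design is fixed unless stated otherwise. We identify a function with its values at the design and write $\|f\|^2=\sum_i f(x_i)^2$. The Euclidean norm of a coefficient vector $b$ is $|b|$, and its number of non-zero entries is $\|b\|_0$.

The design enters our bounds only through a number $\delta\in(0,1/2]$ such that distinct values of the same covariate differ by at least $\delta$. Ties are allowed, and the dependence on $\delta$ is logarithmic. For independent design points with bounded marginal densities, $\delta=(np)^{-3}$ works with probability tending to one.

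### 2.1 The Lévy Prior

For a set $U\subset\{1,\dots,p\}$ of covariates, define the kernel

$$K(x;U,a,c)=\exp\Big\{-\sum_{l\in U}(a_lx_l-c_l)^2\Big\}.\tag{2}$$

It has scales $\lambda_l=a_l^2$ and locations $\chi_l=c_l/a_l$ on $U$, and zero scales elsewhere. The empty set gives the intercept.

Fix $\nu,\epsilon>0$, an index $0<\alpha<2$, and an integer $1\le D\le p$. The prior $\Pi$ is the law of

$$f(x)=\sum_{j=1}^J\beta_jK(x;U_j,a_j,c_j),\qquad J\sim\mathrm{Po}(\nu),\quad\beta_j\sim t(\alpha,0,\epsilon^2).\tag{3}$$

Here $P(|U_j|=k)\propto2^{-k}$ for $0\le k\le D$, the set $U_j$ is uniform given its size, and the $a_{jl}$ and $c_{jl}$ are standard Cauchy. All of these variables are independent. The laws of $J$ and $\beta_j$ are those used by Ouyang *et al.* (2008) to approximate a symmetric $\alpha$-stable random field, with the threshold $\epsilon$ held fixed. The choice $D=\min(p,\lceil\log n\rceil)$ eventually accommodates any fixed order of interaction.

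We measure a prior $Q$ in three ways:

$$
\begin{aligned}
\mathrm{Risk}_Q(f_0)&=\mathbb E_{f_0}\int\|f-f_0\|^2\,Q(df\mid y),\\
\mathcal R_Q(f_0)&=-2\log\int e^{-\|f-f_0\|^2/2}\,Q(df),\\
\mathcal B(Q)&=\inf_{\hat f}\int\mathbb E_{f_0}\|\hat f-f_0\|^2\,Q(df_0).
\end{aligned}
$$

The first is the posterior risk, which also bounds the risk of the posterior mean. The second is a form of Barron's (1998) index of resolvability, and it summarizes prior concentration. In particular, the usual condition $Q(\|f-f_0\|^2\le t)\ge e^{-t}$ for contraction at rate $\sqrt{t/n}$ implies $\mathcal R_Q(f_0)\le3t$. The third is the Bayes risk.

### 2.2 Competing Models

Fix integers $d\le D$ and $r\ge3$. A *generating function of order $d$* is a product of factors of the following types, whose orders add up to at most $d$.

- **(G1)** A function of one covariate that is bounded by one and is piecewise polynomial, with at most $r$ pieces of degree at most $r$. Jumps are allowed. Its order is one.
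- **(G2)** A logistic gate $1/(1+e^{-s(x_l-t)})$ with $s\in\mathbb R$ and $t\in[0,1]$. Its order is one.
- **(G3)** A scale mixture $k(x,\chi)=\int\exp\{-\sum_{l\in U}\lambda_l(x_l-\chi_l)^2\}\,\mu(d\lambda)$, where $\chi\in\mathbb R^p$ and $\mu$ is any probability measure on $[0,\infty)^U$. Its order is $|U|$.

Call this class $\mathcal G$. It contains every leaf of a tree whose path uses at most $d$ covariates, whatever its depth. It also contains the leaves of soft trees of depth at most $d$, tensor products of B-splines and spline wavelets, and Gaussian, Laplace, Matérn and rational quadratic kernels with arbitrary scales. For $R\ge1$ we consider three kinds of competitor.

A *symmetric prior of size $R$* is the law of a finite or infinite series $\sum_j\varepsilon_j\tau_jg_j$ with $g_j\in\mathcal G$ and $\sum_j\tau_j^2\le R^2$. The pairs $(\tau_j,g_j)$ may have any joint distribution, and the $\varepsilon_j$ are fair signs, independent of these pairs and of each other.

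A *conditionally Gaussian prior of size $R$* first draws a measure $\mu$ on $\mathcal G$ of mass at most $R^2$. It then draws a centered Gaussian process with covariance $\int g(x)g(x')\,\mu(dg)$. BART with $T$ trees and $\mathrm{No}(0,\sigma^2)$ leaf values is of this kind, for any prior on trees whose leaves have order $d$. Leaves without data can be discarded, so $R^2\ge nT\sigma^2$ suffices. Under the usual scaling $\sigma^2\propto1/T$ this bound does not depend on $T$, and the limit of infinitely many trees is included.

A *kernel machine* uses a kernel $k$ of type (G3) with $|U|\le d$, and computes

$$\hat f=\arg\min_f\ \sum_{i=1}^nV\big(y_i-f(x_i)\big)+\frac\omega2\|f\|_k^2,\qquad\omega\ge\sqrt n/R,\tag{4}$$

where $\|\cdot\|_k$ is the reproducing kernel norm. The loss $V$ is even and convex, its derivative $\psi$ is 1-Lipschitz, and $v=\mathbb E\psi(\xi_1)^2>0$. This covers kernel ridge regression, for which $v=1$, and SVMs with Huber or squared insensitive loss.

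### 2.3 Comparison of Risks

Let $L=\log(npR/\delta)$. From now on $C$ denotes a constant that depends only on $d$, $r$, $\alpha$, $\nu$ and $\epsilon$, and may change from line to line.

**Theorem 1.** *With $M=CDL^{2d+2}$, the prior (3) has the following properties on every design.*

*(a) If $Q$ is a symmetric or conditionally Gaussian prior of size $R$, then for every $f_0$,*

$$\mathcal R_\Pi(f_0)\le CL^{2d+1}\{1+\mathcal R_Q(f_0)\},\qquad\mathrm{Risk}_\Pi(f_0)\le M\{1+\mathcal R_Q(f_0)\}.$$

*(b) If $Q$ is a conditionally Gaussian prior of size $R$, then*

$$\int\mathrm{Risk}_\Pi(f_0)\,Q(df_0)\le M\{1+\mathcal B(Q)\}.$$

*(c) Let $Q$ be BART with $T$ trees, leaf variance $\sigma^2$, and any prior on trees with leaves of order $d$. For every $f_0$ with $\sigma^2(n+\|f_0\|^2)\le R^2$,*

$$\mathrm{Risk}_\Pi(f_0)\le M\,T(1+\sigma^{-2})\{1+\mathrm{Risk}_Q(f_0)\}.$$

*(d) For every kernel machine (4) and every $f_0$,*

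$$\mathrm{Risk}_\Pi(f_0)\le Mv^{-1}\{1+\mathbb E_{f_0}\|\hat f-f_0\|^2\}.$$

The theorem follows by combining Theorems 2, 3 and 4 below. The prior $\Pi$ does not depend on $d$, $r$, $R$ or $\delta$, so each right side may be minimized over all competitors. When $p$ is fixed and $D=d=p$, there is no restriction on the trees.

Part (a) also applies to priors that meet the conditions on order and size only on some event not involving the signs. One restricts the integral defining $\mathcal R_Q$ to that event, which can only increase the index relative to the conditional prior. Thus a contraction rate obtained from a prior mass bound on such an event holds for BARK as well, up to logarithms.

Parts (a) and (b) extend to Gaussian processes with covariance $k/\omega$, under any hyperprior on $(k,\omega)$ satisfying the conditions of (4). Indeed, given the hyperparameters, kernel ridge regression is the Bayes estimator. With $G$ the prior covariance matrix, its risk is

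$$\|(I+G)^{-1}f_0\|^2+\operatorname{tr}G^2(I+G)^{-2}\le f_0^\top(I+G)^{-1}f_0+\log\det(I+G).$$

The right side is the conditional index of resolvability, so Theorem 2(d) below applies to both quantities.

### 2.4 Sparse Representation

All four comparisons pass through one quantity, the cost of the best short expansion of $f_0$:

$$\mathcal S(f_0)=\inf\Big\{\Big\|f_0-\sum_{j=1}^mb_jg_j\Big\|^2+m+\frac{|b|^2}{R^2}:\ m\ge0,\ b\in\mathbb R^m,\ g_j\in\mathcal G\Big\}.\tag{5}$$

The first step says that no competitor, however many terms it uses, can do well unless $\mathcal S$ is small. It involves no logarithms.

**Theorem 2.** *In the four settings of Theorem 1, respectively,*

*(a)* $\mathcal S(f_0)\le1+2\mathcal R_Q(f_0)$;

*(b)* $\int\mathcal S\,dQ\le1+3\mathcal B(Q)$;

*(c)* $\mathcal S(f_0)\le1+3T(1+\sigma^{-2})\,\mathrm{Risk}_Q(f_0)$;

*(d)* $\mathcal S(f_0)\le2+4v^{-1}\,\mathbb E_{f_0}\|\hat f-f_0\|^2$.

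*These bounds remain true if $\mathcal G$ in (5) is replaced by the set of generating functions that the competitor uses.*

The proof is in Appendix A. The idea is that a long expansion can be shortened to the extent that its coefficients resemble white noise. The second step says that Gaussian kernels with local scales can imitate any short expansion.

**Theorem 3.** *For every design and every $f_0$, $\ \mathcal R_\Pi(f_0)\le CL^{2d+1}\{1+\mathcal S(f_0)\}$.*

The proof is in Appendix B.

### 2.5 Inference

The last step concerns the ordinary posterior distribution, with no tempering and no truncation of the weights.

**Theorem 4.** *For every design and every $f_0$,*

$$\mathrm{Risk}_\Pi(f_0)\le CD\log(np)\{1+\mathcal R_\Pi(f_0)\},\qquad\mathbb E_{f_0}\,\mathbb E(J\mid y)\le C\{1+\mathcal R_\Pi(f_0)\}.$$

*If the $x_i$ are drawn independently from any distribution $P$ on $[0,1]^p$, then*

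$$\mathbb E\iint\min\{(f-f_0)^2,1\}\,dP\,\Pi(df\mid y)\le\frac{CD\log(np)}n\{1+\mathbb E\,\mathcal R_\Pi(f_0)\}.$$

The proof is in Appendix C. The second bound shows that the posterior is sparse: it uses at most $CL^{2d+1}(1+\mathcal S)$ kernels on average. The third carries the upper bounds over to prediction at new points.

## 3 Classification

Suppose now that $y_i\in\{0,1\}$ with $P(y_i=1)=\Phi(f_0(x_i))$, as in the Probit version of BARK. Let $\mathrm{KL}(f_0,f)$ be the Kullback–Leibler divergence between the laws of $y$, and put

$$\mathcal R^c_Q(f_0)=-2\log\int e^{-\mathrm{KL}(f_0,f)}\,Q(df).$$

Here we use the posterior $\Pi_{1/2}(\cdot\mid y)$ formed from the square root of the likelihood (Zhang, 2006; Bhattacharya *et al.*, 2019).

**Corollary 1.** *Suppose that $\max_i|f_0(x_i)|\le B$. For every symmetric or conditionally Gaussian prior $Q$ of size $R$,*

$$\mathbb E\int\|\Phi(f)-\Phi(f_0)\|^2\,\Pi_{1/2}(df\mid y)\le\mathcal R^c_\Pi(f_0)\le C_BL^{2d+1}\{1+\mathcal R^c_Q(f_0)\},$$

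*where $C_B$ may also depend on $B$.*

*Proof.* The function $-(\log\Phi)''$ is continuous, takes values in $(0,1)$, and tends to one at $-\infty$ (Sampford, 1953). Hence the second derivative of $\mathrm{KL}(f_0,f)$ in $f(x_i)$ lies in $[c_B,1]$ for some $c_B>0$. This gives

$$c_B\|f-f_0\|^2\le2\,\mathrm{KL}(f_0,f)\le\|f-f_0\|^2 .$$

By Jensen's inequality $c_B\mathcal R_Q\le\mathcal R_Q^c\le\mathcal R_Q$ for every prior. The second claim now follows from Theorem 1(a).

For the first claim, let $\Lambda(f)$ be the log likelihood ratio against $f_0$, and put $h(f)=-\log\mathbb Ee^{\Lambda(f)/2}$. The comparison of Hellinger and total variation distance gives $h(f)\ge\|\Phi(f)-\Phi(f_0)\|^2/2$. Two applications of Jensen's inequality give

$$\mathbb E\int h\,d\Pi_{1/2}(\cdot\mid y)\le\log\mathbb E\int e^{h+\Lambda/2}d\Pi-\mathbb E\log\int e^{\Lambda/2}d\Pi .$$

The first term on the right is zero. The second is at most $-\log\int e^{-\mathrm{KL}/2}d\Pi\le\mathcal R^c_\Pi(f_0)/2$, again by Jensen's inequality. ∎

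## 4 Examples

### 4.1 Jumps, Smoothness and Additivity

Let $f_0=\sum_{k\le k_0}f_k1_{B_k}$. Suppose that the function $f_k$ and the box $B_k$ involve a set $U_k$ of at most $d$ covariates. The boxes may overlap. Suppose also that $f_k$ is Hölder of order $t_{kl}>0$ along covariate $l$, uniformly in the other covariates, and put $1/t_k=\sum_{l\in U_k}1/t_{kl}$.

Cut axis $l$ into $\lceil N^{t_k/t_{kl}}\rceil$ equal intervals, and interpolate $f_k$ on each cell by a tensor product polynomial. This approximates $f_k1_{B_k}$ with uniform error $O(N^{-t_k})$, using $O(N)$ generating functions with bounded coefficients. Taking $N=n^{1/(2t_k+1)}$ and $R=1$, Theorems 3 and 4 give

$$\frac1n\mathrm{Risk}_\Pi(f_0)=O\Big(DL^{2d+2}\sum_{k\le k_0}n^{-2t_k/(2t_k+1)}\Big).$$

So one prior adapts to jumps, anisotropy, additive structure and locally varying sets of relevant covariates, at every level of smoothness. Jeong and Ročková (2023) obtained rates of this type for forests with smoothness at most one.

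### 4.2 Limits of the Comparison

Take $p=1$ and $x_i=i/n$. Below, $c>0$ is a constant and $n$ is large.

**Proposition 1.**

*(a) Trees cannot match kernels. For $f_0(x)=x$, every symmetric or conditionally Gaussian prior on indicators of intervals has $\mathcal R_Q(f_0)\ge cn^{1/3}$, whatever its size. BART has posterior risk at least $cn^{1/3}/\{T(1+\sigma^{-2})\}$.*

*(b) Shared scales cannot match trees. Let $f_0=1_{\{x>1/2\}}$. Every symmetric prior of size $R$ on an intercept and Gaussian kernels with one common, possibly random, scale has $1+\mathcal R_Q(f_0)\ge c\sqrt n/\log(nR)$. The shared-scale BARK prior, with fixed $(\alpha,\nu,\epsilon)$ and any prior on the scale, has $\mathcal R_Q(f_0)\ge cn^{1/4}$.*

*(c) A logarithm is necessary. Let $n=km$ with $m\ge3$. For every prior $\Pi'$ there are a function $f_0$ and a symmetric prior $Q$ on intervals, of size $2\sqrt{k\log m}$, such that $\mathcal R_Q(f_0)\le2k\log2$ and $\mathcal R_{\Pi'}(f_0)\ge2k\log(m/2)$.*

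The proof is in Appendix D. In both (a) and (b) the function $f_0$ belongs to $\mathcal G$, so the prior (3) has index and posterior risk $O(\log^4n)$. In (b), a single tree with a uniform cutpoint has index $O(\log n)$. Hence Theorem 1(a) is false for the shared-scale model, and local scales are needed.

## 5 Discussion

With local scales, the choice between trees, kernel machines and sums of Gaussian kernels can be made once, at a polylogarithmic price in risk. The reason is that a forest or a kernel machine with a small risk always certifies a short expansion. A Poisson number of kernels with heavy-tailed weights gives enough prior mass to every such expansion.

The result has limitations. The factor $L^{2d+2}$ is exponential in the order of interaction, and we do not know whether this is necessary. The pointwise comparison with the BART posterior depends on the number of trees, although the comparisons of prior concentration and Bayes risk do not. We have assumed a known noise variance and have not covered SVMs with non-differentiable losses. Finally, the theorems describe the exact posterior. They say nothing about the time that a reversible jump sampler needs to reach it.

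# Appendices

We use Carathéodory's theorem in the following form. The mean of a bounded random vector in a space of dimension $m$ is a convex combination of at most $m+1$ of its values.

## A Proof of Theorem 2

**Lemma 1.** *Let $g_1,\dots,g_N$ be any functions and let $\Gamma$ be a positive diagonal matrix. Let $\beta$ and $z$ be square integrable random vectors in $\mathbb R^N$, with any joint law such that $\mathbb Ez=0$ and $\mathbb Ezz^\top=I$. Then*

$$\min_b\Big\{\Big\|f_0-\sum_jb_jg_j\Big\|^2+\frac{|b|^2}{R^2}+\|b\|_0\Big\}\le\mathbb E\Big\{\Big\|f_0-\sum_j\beta_jg_j\Big\|^2+\frac{|\beta|^2}{R^2}+|\Gamma\beta-z|^2\Big\}.$$

*Proof.* Write the first two terms on the left as $|w-A\Gamma b|^2$. Here $w=(f_0,0)$, and $A\Gamma$ is the matrix with columns $g_j$ stacked on top of $I/R$. Let $W=AA^\top$, and let $A_S$ consist of the columns of $A$ indexed by $S$. By the Cauchy–Binet formula,

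$$\sum_St^{|S|}\det(A_S^\top A_S)=\det(I+tW).\tag{6}$$

Draw $S$ with probability $\det(A_S^\top A_S)/\det(I+W)$. Differentiating (6) at $t=1$ gives $\mathbb E|S|=\operatorname{tr}W(I+W)^{-1}$.

Now apply (6) at $t=1$ with $w$ adjoined to $A$ as an extra column, and subtract. The Gram determinant of $(A_S,w)$ equals $\det(A_S^\top A_S)\operatorname{dist}^2(w,\operatorname{span}A_S)$. Therefore, as in Dereziński *et al.* (2020),

$$\mathbb E\operatorname{dist}^2(w,\operatorname{span}A_S)=\frac{\det(I+W+ww^\top)}{\det(I+W)}-1=w^\top(I+W)^{-1}w .$$

The minimum in the lemma is thus at most

$$
\begin{aligned}
w^\top(I+W)^{-1}w+\operatorname{tr}W(I+W)^{-1}&=\mathbb E\,(w-Az)^\top(I+W)^{-1}(w-Az)\\
&=\mathbb E\min_u\{|w-Au|^2+|u-z|^2\}.
\end{aligned}
$$

Taking $u=\Gamma\beta$ completes the proof. ∎

*Symmetric priors.* Condition on the $(\tau_j,g_j)$, discard terms with $\tau_j=0$, and take $\tau_j>0$. Suppose first that the series is finite. Let $\rho$ be the law on the signs with density proportional to $e^{-\|f-f_0\|^2/2}$ with respect to the uniform law $\rho_0$. Then

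$$-2\log\mathbb E_{\rho_0}e^{-\|f-f_0\|^2/2}=\mathbb E_\rho\|f-f_0\|^2+2\,\mathrm{KL}(\rho\,\|\,\rho_0).$$

Under $\rho$, define

$$m_j=\mathbb E(\varepsilon_j\mid\varepsilon_1,\dots,\varepsilon_{j-1}),\qquad s_j^2=1-\mathbb Em_j^2,\qquad z_j=(\varepsilon_j-m_j)/s_j .$$

Here $s_j>0$ because $\rho$ has full support. The $z_j$ are martingale differences of unit variance, so they are centered and orthonormal. Since $\mathbb E\varepsilon_jz_j=s_j$, the chain rule and Pinsker's inequality give

$$\sum_j\mathbb E(s_j\varepsilon_j-z_j)^2=\sum_j\mathbb Em_j^2\le2\,\mathrm{KL}(\rho\,\|\,\rho_0).$$

Lemma 1 with $\beta_j=\tau_j\varepsilon_j$ and $\Gamma=\operatorname{diag}(s_j/\tau_j)$ now yields

$$\mathbb E_{\rho_0}e^{-\|f-f_0\|^2/2}\le e^{-(\mathcal S(f_0)-1)/2}.\tag{7}$$

This extends to infinite series by dominated convergence. Averaging over the $(\tau_j,g_j)$ gives $\mathcal S\le1+\mathcal R_Q$.

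*Conditionally Gaussian priors.* Condition on $\mu$. By Carathéodory's theorem the covariance matrix is a finite sum $G=\sum_j\tau_j^2g_jg_j^\top$ with $\tau_j>0$ and $\sum_j\tau_j^2\le R^2$. Let $X$ have columns $\tau_jg_j$, and put

$$E=(I+X^\top X)^{-1},\qquad H=G(I+G)^{-1},\qquad q=f_0^\top(I+G)^{-1}f_0 .$$

For a standard normal vector $z$, the minimizer of $\|f_0-Xu\|^2+|u-z|^2$ is $u=E(X^\top f_0+z)$. The expected minimum is $q+\operatorname{tr}H$. Put $\beta_j=\tau_ju_j$. Since $E^2\preceq I$ and $|EX^\top f_0|^2=f_0^\top G(I+G)^{-2}f_0\le q$, we have $\mathbb E|\beta|^2\le R^2(1+q)$. Lemma 1 with $\Gamma=\operatorname{diag}(1/\tau_j)$ gives

$$\mathcal S(f_0)\le1+2q+\operatorname{tr}H.\tag{8}$$

Given $\mu$, the index of resolvability is $q+\log\det(I+G)\ge q+\operatorname{tr}H$. Exponentiating and averaging over $\mu$ completes the proof of (a).

If $f_0\sim\mathrm{No}(0,G)$, then $\mathbb Eq=\operatorname{tr}H$. Also $\operatorname{tr}H$ is the Bayes risk when $\mu$ is known, and revealing $\mu$ cannot increase the Bayes risk. So (8) proves (b).

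*The BART posterior.* Condition on the trees and on $y$. Let $g_1,\dots,g_N$ be the leaves that contain data, let $b$ be their values, and put $G=\sigma^2\sum_jg_jg_j^\top$. The conditional posterior covariance of $f$ is $H=G(I+G)^{-1}$.

A tree with $N_t$ such leaves contributes to $G$ a positive semidefinite matrix with $N_t$ eigenvalues of at least $\sigma^2$. Hence $\operatorname{tr}H\ge N_t/(1+\sigma^{-2})$ for every tree, and

$$N\le T(1+\sigma^{-2})\operatorname{tr}H\le T(1+\sigma^{-2})\,\mathbb E(\|f-f_0\|^2\mid\text{trees},y).$$

The conditional covariance of $b$ is at most $\sigma^2I$. Its conditional mean has squared norm $\sigma^2y^\top G(I+G)^{-2}y\le\sigma^2\|y\|^2/4$. Since $\mathbb E\|y\|^2=n+\|f_0\|^2$, it follows that $\mathbb E|b|^2/R^2\le1/4+\mathbb EN$. Every posterior draw is a candidate in (5), so $\mathcal S\le\mathrm{Risk}_Q+2\,\mathbb EN+1/4$. This proves (c).

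*Kernel machines.* Let $\varrho=\mathbb E\|\hat f-f_0\|^2$, which we may assume finite. The first-order condition for (4) is

$$\hat f=\sum_i\beta_ik(\cdot,x_i),\qquad\omega\beta_i=\psi\big(y_i-\hat f(x_i)\big).$$

Because $\psi$ is odd, the variables $z_i=\psi(\xi_i)/\sqrt v$ are centered and orthonormal. Because $\psi$ is 1-Lipschitz, $v\le1$ and $\mathbb E|\omega\beta-\sqrt v\,z|^2\le\varrho$. In particular,

$$\mathbb E|\beta|^2/R^2\le2(n+\varrho)/(\omega R)^2\le2+\varrho .$$

Lemma 1 with $\Gamma=(\omega/\sqrt v)I$ gives $\mathcal S\le2+2\varrho+\varrho/v$, which proves (d).

In each case the expansion obtained uses only the competitor's own generating functions. ∎

## B Proof of Theorem 3

**Lemma 2.** *Let $0<\zeta\le1/2$ and $\ell=\log(1/(\zeta\delta))$. Every $g\in\mathcal G$ is within $\zeta$, at all design points, of a sum of at most $C\ell^{2d}$ kernels (2). Each kernel involves at most $d$ covariates, and all weights and parameters are at most $e^{C\ell}$ in absolute value.*

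*Proof.* Call a family of functions *$k$-cheap* if, for every $\zeta$, each member has such an approximation by $C\ell^{2k}$ kernels in its own covariates, with weights at most $e^{C\ell}$. We ignore the size of the parameters until the last step.

Taking $\zeta=1/2$ shows that cheap functions are bounded by $\delta^{-C}$ on the design. Replacing $\zeta$ by a fixed power of $\zeta\delta$ changes $\ell$ by a constant factor. Moreover, the product of two kernels is a kernel times a constant in $(0,1]$. It follows that a product of $k$-cheap and $k'$-cheap functions is $(k+k')$-cheap. Likewise, a linear combination of boundedly many $k$-cheap functions, with coefficients at most $\delta^{-C}$, is $k$-cheap.

*Step 1: polynomials.* Constants are multiples of a kernel. For $x,\eta\in(0,1]$,

$$\frac e{4\eta}\big\{e^{-(\eta x-1)^2}-e^{-(\eta x+1)^2}\big\}=e^{-\eta^2x^2}\,\frac{\sinh2\eta x}{2\eta}=x+O(\eta^2),$$

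and both sides vanish at $x=0$. So polynomials of degree at most $r$ with coefficients at most $\delta^{-C}$ are $0$-cheap.

*Step 2: scale mixtures.* Fix $l\in U$. At most one value of covariate $l$ lies at distance less than $\delta/2$ from $\chi_l$. For the other values, $u=(x_l-\chi_l)^2$ lies in an interval whose endpoints have ratio at most $(1+2/\delta)^2$. Cover this interval by $C\ell$ intervals $[t,2t]$.

For every $\lambda\ge0$ we have $|e^{-\lambda w}|\le1$ on the complex disc $|w-3t/2|\le3t/2$. By Cauchy's estimates, the Taylor polynomial of degree $q$ at $3t/2$ approximates $e^{-\lambda u}$ within $3^{-q}$ on $[t,2t]$. Take $q$ of order $\ell$, and add the indicator of the exceptional value. This gives one space of piecewise polynomials in $u$, of dimension at most $C\ell^2$, that approximates all the functions $e^{-\lambda u}$ within $\zeta/(4d)$.

Multiply over $l\in U$. Each kernel $K_\lambda$ in the mixture is then within $\zeta/2$ of an element $P_\lambda$ of a fixed space of dimension at most $C\ell^{2|U|}$. By Carathéodory's theorem, $\int P_\lambda\,\mu(d\lambda)$ is a convex combination of at most $C\ell^{2|U|}+1$ of the $P_\lambda$. The same combination of the $K_\lambda$ is within $\zeta$ of the mixture. So factors of type (G3) are $|U|$-cheap.

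*Step 3: gates.* Consider $F(x)=\int\operatorname{erf}(s(x-t))\,\mu(ds)$, where $t\in[0,1]$ and $\mu$ is a probability measure on $[0,\infty]$. Put $s_0=2\sqrt\ell/\delta$.

Replacing $s$ by $\min(s,s_0)$ changes $F$ by at most $e^{-\ell}\le\zeta/2$ wherever $|x-t|\ge\delta/2$. At most one design value $x^*$ remains. The change there is at most one, and it can be corrected by a multiple of $e^{-s_0^2(x-x^*)^2}$. This kernel is at most $e^{-4\ell}$ at the other design values. The truncated function equals

$$\frac2{\sqrt\pi}(x-t)\int_0^{s_0}\mu\{s>w\}\,e^{-w^2(x-t)^2}\,dw .$$

This is the product of a constant at most $2s_0\le e^{C\ell}$, a linear function, and a factor of type (G3) and order one. Steps 1 and 2, applied with tolerance $\zeta/(8s_0)$, show that $F$ is 1-cheap.

The logistic distribution is a scale mixture of centered normal distributions (Andrews and Mallows, 1974). Hence factors of type (G2) have the form $(1\pm F)/2$. On the design, the indicator of a half-line is either constant or of this form, with $\mu$ concentrated at infinity and $t$ midway between two design values.

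*Step 4: piecewise polynomials.* A piece that contains two design values has length at least $\delta$. Its polynomial is bounded by one there, so its coefficients are at most $C\delta^{-r}$. On any other piece the polynomial can be replaced by a constant. Each piece is a polynomial times a difference of two indicators of half-lines. So factors of type (G1) are 1-cheap, and $\mathcal G$ is $d$-cheap.

*Step 5: parameters.* Let $\ell'=C'\ell$ and $s_1=2\sqrt{\ell'}/\delta$, and consider a factor $e^{-(ax-c)^2}$ with $a\ge0$.

If $a>s_1$, the factor exceeds $e^{-\ell'}$ at no more than one design value $x^*$. Replace it by its value at $x^*$ times $e^{-s_1^2(x-x^*)^2}$, or by zero if there is no such value. If $a\le s_1$ and $|c|>2s_1$, replace the factor by zero.

Each replacement has error at most $e^{-\ell'}$ on the design, and the remaining parameters are at most $2s_1$. For large $C'$ the total added error is at most $\zeta$. Starting from tolerance $\zeta/2$ and halving this error as well gives the lemma. ∎

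*Proof of Theorem 3.* Let $s=1+\mathcal S(f_0)$, and choose an expansion whose cost in (5) is at most $s$. Then $m\le s$ and $\sum_j|b_j|\le\sqrt m\,|b|\le Rs$. By Carathéodory's theorem we may assume $m\le\min(s,n+1)$, without changing the function on the design or increasing $\sum_j|b_j|$.

Apply Lemma 2 with $\zeta=1/(2nRs)$, and put $\ell_1=L+\log(2s)$. We obtain a sum $f^*$ of $m'\le Cm\ell_1^{2d}$ kernels with $\|f^*-f_0\|\le\sqrt s+1$. Its weights and parameters are at most $e^{C\ell_1}$.

Consider the event that $J=m'$, that the sets $U_j$ are those of $f^*$, and that all weights and parameters are within $e^{-C'\ell_1}$ of those of $f^*$. On $[0,1]^p$ a kernel is 1-Lipschitz in each parameter. So for large $C'$ this event implies $\|f-f^*\|\le1$.

Each prescribed set $U_j$ has probability at least $2^{-d-1}p^{-d}$. Each of the at most $(2d+1)m'$ real variables falls in its interval with probability at least $e^{-C\ell_1}$, because Student and Cauchy densities have polynomial tails. Finally, $P(J=m')\ge e^{-C(1+m'\ell_1)}$. Hence

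$$\mathcal R_\Pi(f_0)\le(\sqrt s+2)^2+C\{1+\min(s,n+1)\}\,\ell_1^{2d+1}.$$

If $s\le n^2$, then $\ell_1\le CL$. If $s>n^2$, then $n+1\le2\sqrt s$ and $\ell_1^{2d+1}\le CL^{2d+1}\sqrt s$. In both cases the right side is at most $CL^{2d+1}s$. ∎

## C Proof of Theorem 4

Write $\theta$ for the parameters in (3), $\Delta=f-f_0$, and $\hat\Pi$ for expectation under the posterior. Put

$$\Lambda=\langle\xi,\Delta\rangle-\tfrac12\|\Delta\|^2,\qquad Z=\int e^\Lambda d\Pi,\qquad\mathcal R=\mathcal R_\Pi(f_0).$$

Jensen's inequality, under the law proportional to $e^{-\|\Delta\|^2/2}d\Pi$, gives $\mathbb E\log Z\ge-\mathcal R/2$.

*Size of the parameters.* Define

$$h(\theta)=\sum_{j=1}^J\Big\{1+\log j+\log(1+|\beta_j|)+\sum_{l\in U_j}\log\big[(1+|a_{jl}|)(1+|c_{jl}|)\big]\Big\}.$$

Choose $0<\kappa<\min(\alpha,1)$ so small that $\mathbb E(1+|a|)^\kappa\le1.2$ for a standard Cauchy variable $a$. Since $P(|U_j|=k)\le2^{-k}$,

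$$\int e^{\kappa h}d\Pi\le\sum_{m\ge0}\frac{C^m}{(m!)^{1-\kappa}}\le C'.$$

Using Jensen's inequality and $\mathbb Ee^\Lambda=1$, we obtain

$$\kappa\,\mathbb E\hat\Pi h\le\log\mathbb E\int e^{\kappa h+\Lambda}d\Pi-\mathbb E\log Z\le C+\mathcal R/2.\tag{9}$$

Since $J\le h$, this proves the bound on the number of kernels.

*Discretization.* Round $\beta_j$ toward zero to a multiple $\bar\beta_j$ of $e_j=1/(10nj^2)$. Round $a_{jl}$ and $c_{jl}$ toward zero to multiples of $e_j/\{2D(1+|\bar\beta_j|)\}$. The resulting parameter $\bar\theta$ and function $\bar f$ satisfy

$$h(\bar\theta)\le h(\theta),\qquad\sup_x|f(x)-\bar f(x)|\le\sum_j2e_j\le1/n .$$

On a grid of mesh $e\le1$ through zero, $\sum_t(1+|t|)^{-2}\le3/e$. Let $M_0=C_0D\log(np)$, where $C_0$ is a large absolute constant. Sum the $j$th factor of $e^{-M_0h(\bar\theta)}$ over all rounded values of the $j$th kernel. The result is at most

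$$e^{-M_0}j^{-M_0}\cdot30nj^2\,(2p)^D\,(60Dnj^2)^{2D}\le1/2 .$$

Summing over $J$ gives

$$\sum_{\bar\theta}e^{-M_0h(\bar\theta)}\le2.\tag{10}$$

*Fixed design.* Put $\bar\Delta=\bar f-f_0$ and

$$Y=\sup_{\bar\theta}\big\{\tfrac14\langle\xi,\bar\Delta\rangle-\tfrac1{32}\|\bar\Delta\|^2-M_0h(\bar\theta)\big\}.$$

By (10), $\mathbb Ee^Y\le2$, and so $\mathbb EY\le\log2$. For every $\theta$,

$$\langle\xi,\Delta\rangle\le\tfrac14\|\Delta\|^2+\tfrac14+4Y+4M_0h(\theta)+\|\xi\|/\sqrt n .$$

The divergence of the posterior from the prior is $\hat\Pi\Lambda-\log Z$, and it is non-negative. Combining the last two facts,

$$\tfrac14\hat\Pi\|\Delta\|^2\le-\log Z+\tfrac14+4Y+4M_0\hat\Pi h+\|\xi\|/\sqrt n .$$

Taking expectations and using (9) proves the bound on the posterior risk.

*Random design.* Let $d_P(f)=\int\min\{(f-f_0)^2,1\}\,dP$. Since $1-e^{-t}\ge\frac12\min(t,1)$ for $t\ge0$, we have $\mathbb Ee^{-\|\bar\Delta\|^2}\le e^{-n\,d_P(\bar f)/2}$. Thus (10) shows that

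$$Y'=\sup_{\bar\theta}\big\{\tfrac n2d_P(\bar f)-\|\bar\Delta\|^2-M_0h(\bar\theta)\big\}$$

satisfies $\mathbb EY'\le\log2$. As $d_P(f)\le2d_P(\bar f)+2/n^2$, every $\theta$ satisfies

$$n\,d_P(f)\le4Y'+8\|\Delta\|^2+4M_0h(\theta)+10 .$$

Apply (9) and the fixed design bound conditionally on the design, and take expectations. ∎

## D Proof of Proposition 1

*(a)* A sum of $m$ indicators of intervals is constant on each of at most $2m+1$ runs of design points. A run of $k$ points contributes at least $(k^3-k)/(12n^2)$ to the squared error. By convexity, the total squared error is at least

$$\frac n{12(2m+1)^2}-\frac1{12n}.$$

Adding $m$ gives at least $cn^{1/3}$. Now apply parts (a) and (c) of Theorem 2, with $\mathcal G$ replaced by the indicators of intervals.

*(b)* Let $f=b_0+\sum_{j=1}^mb_je^{-\lambda(x-\chi_j)^2}$ with $\sum_{j\ge1}|b_j|\le B$ and $B\ge1$. Put $q=\lceil\log_2(4B)\rceil$ and $\mathcal E=\|f-f_0\|^2$. We first show that

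$$m+\mathcal E\ge c\sqrt n/q.\tag{11}$$

We may assume that $m+\mathcal E\le n/64$ and $n\ge16$.

On one of the two halves of the design, $|f_0-b_0|\ge1/2$. At a point farther than $\sqrt{q/\lambda}$ from all the $\chi_j$, we have $|f-b_0|\le Be^{-q}\le1/4$. So this half contains at most $16\mathcal E\le n/4$ such points. Counting the other points gives $m(2n\sqrt{q/\lambda}+1)\ge n/4-1$. Therefore $m\ge1$ and $\sqrt\lambda\le16m\sqrt q$.

Let $k=2q+1$ and $j=\lfloor n/(40mq)\rfloor$. If $j=0$, then (11) is immediate. Otherwise, note that $e^{-\lambda x^2}$ is the characteristic function of $\mathrm{No}(0,2\lambda)$. Its $k$th derivative is therefore bounded by $(2\lambda k)^{k/2}\le(40mq)^k$. Hence every $k$th finite difference of $f$ at lag $j/n$ is at most $B$ in absolute value.

Take the $(q+1)j$ design points on each side of the jump that are nearest to it. They form $j$ disjoint progressions of lag $j/n$, each with $q+1$ points on either side. On each progression, the $k$th difference of $f_0$ has absolute value $\binom{2q}q\ge4B$. By the Cauchy–Schwarz inequality, the squared error on the progression is at least

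$$\frac14\binom{2q}q^2\Big/\binom{2k}k\ge\frac1{64q}.$$

Thus $\mathcal E\ge j/(64q)\ge cn/(mq^2)$, which proves (11).

For a symmetric prior of size $R$, condition on the scale and on the $(\tau_j,g_j)$. Let $\mathcal S_\lambda$ be the quantity (5) for the intercept and the kernels of that scale. An expansion of cost at most $n$ has $\sum_j|b_j|\le nR$. So (11) gives $\mathcal S_\lambda\ge c\sqrt n/\log(nR)$. Averaging (7) proves the first claim.

For the shared-scale BARK prior, $\mathbb E(\sum_j|\beta_j|)^\kappa\le C$ for a fixed $0<\kappa<\min(\alpha,1)$. Split the integral defining $\mathcal R_Q$ according to whether $\sum_j|\beta_j|$ exceeds $R=e^t$. For $t\ge\log n$ this gives

$$e^{-\mathcal R_Q(f_0)/2}\le Ce^{-\kappa t}+Ce^{-c\sqrt n/t}.$$

The choice $t=n^{1/4}$ proves the second claim.

*(c)* Divide the design into $k$ blocks of $m$ points, and let $t^2=4\log m$. Consider the $m^k$ functions $f_0$ that equal $t$ at one point of each block and zero elsewhere. For each of them, let $Q$ put independent signs on its $k$ non-zero values. Then $\mathcal R_Q(f_0)\le2k\log2$.

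Within one block, the $m$ possibilities are at mutual distance $\sqrt2\,t$. So any $f$ is at distance less than $t/\sqrt2$ from at most one of them. It follows that

$$\sum_{f_0}e^{-\|f-f_0\|^2/2}\le(1+me^{-t^2/4})^k=2^k .$$

Integrating over $f\sim\Pi'$ shows that some $f_0$ satisfies $e^{-\mathcal R_{\Pi'}(f_0)/2}\le(2/m)^k$. ∎
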